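# A Short Proof of the Generalization Bound for Implicit Learning of Nearly Discontinuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchini, Halm, Matni and Posa compare explicit and implicit ways of learning contact dynamics through a generalization bound for losses that are Lipschitz in their parameters. We prove their bound from a one-line inequality, a telescoping sum, and the scalar Azuma–Hoeffding inequality. The argument uses no covering numbers, chaining, symmetrization, Rademacher complexity, or bounded differences inequality. It lowers their constant from $44$ to $2\sqrt{2\pi}<5.02$ and leaves the confidence term unchanged.

**Keywords:** Generalization error bounds, implicit learning, Lipschitz losses, Gaussian perturbation

## 1. Introduction

When a robot strikes its surroundings, a small change in a model parameter can cause a large change in the predicted motion. Bianchini et al. (2022) study how much of this sensitivity different training losses inherit. Their main result, Theorem 1 of that paper, turns the Lipschitz constant of a loss into a generalization bound of order $\sqrt{k/n}$ for $k$ parameters and $n$ samples. A union bound over a single net loses a logarithmic factor. They avoid this loss by applying Dudley's entropy integral to the Rademacher bound of Bartlett and Mendelson (2002).

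Two shorter routes can be assembled from the literature. The first keeps the Rademacher bound and replaces chaining with the vector contraction inequality of Maurer (2016), whose proof extends an argument of Meir and Zhang (2003) and avoids Slepian's inequality. The second converts an online regret bound into a tail bound (Rakhlin and Sridharan, 2017; Lugosi and Neu, 2023). A suitable regret bound for nonconvex Lipschitz costs is Theorem 14.2 of Hazan's book, which follows work of Agarwal et al. (2019) and Suggala and Netrapalli (2020) on perturbed leaders.

The arguments of Maurer and Hazan are the closest to ours, and both already use a Gaussian linear function to pay for a Lipschitz one. Our aim is to put this exchange in a form that makes most of the surrounding steps unnecessary.

### 1.1. Contributions and Outline

We fix notation in Section 2 and prove the theorem in Section 3. Our contribution is Lemma 2 and the proof it permits. The lemma exchanges a Lipschitz function for a Gaussian linear one, at the cost of evaluating the former at a single point chosen without looking at it. One pass through the sample then does the work of symmetrization, contraction and bounded differences together.

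The bookkeeping is not new. Replacing summands one at a time goes back to Lindeberg, and substituting noise for unseen data is the random playout of Rakhlin et al. (2012). Finishing with a scalar martingale is the conversion cited above.

Sections 3.2 and 4 recover the applications to a toy contact problem and to graph distance, and Section 5 concludes. The proof does not depend on these sections.

## 2. Problem Formulation

We observe a sample $\mathcal S=(z_1,\dots,z_n)\sim\mathcal D^n$ of input-output pairs $z_i=(x_i,y_i)$ and score a parameter $\theta$ with a loss $l^\theta$. The loss is arbitrary, but the following cases from Bianchini et al. motivate the result.

**Prediction approach (pred):** For a model $f^\theta$, defined explicitly or through an optimization problem,
$$l^\theta_{\rm pred}(x,y)=\|y-f^\theta(x)\|^2 .$$

**Violation implicit approach (vimp):** For a predictor $g^\theta$, a constraint penalty $h^\theta\ge0$, and a weight $\epsilon>0$,
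$$l^\theta_{\rm vimp}(x,y)=\min_{\lambda\in\Lambda}\ \|y-g^\theta(x,\lambda)\|^2+\frac1\epsilon\, h^\theta(x,y,\lambda).$$

### 2.1. Notation and Assumptions

Norms are Euclidean. The parameter ranges over a nonempty set $\Theta\subseteq\mathbb R^k$, and each $l^\theta$ is measurable. For all $\theta,\theta'\in\Theta$ and all data points $z$, we assume
$$\|\theta\|\le B_\theta,\qquad 0\le l^\theta(z)\le B,\qquad |l^\theta(z)-l^{\theta'}(z)|\le L\|\theta-\theta'\|. \tag{1}$$
The population risk, empirical risk and generalization error are
$$l^\theta(\mathcal D)=\mathbb E_{z\sim\mathcal D}\,l^\theta(z),\qquad l^\theta(\mathcal S)=\frac1n\sum_{i=1}^n l^\theta(z_i),\qquad \Delta^{\mathcal S}_{\rm gen}(\theta)=l^\theta(\mathcal D)-l^\theta(\mathcal S).$$
For a function $u$ on a finite set $\Theta$, we abbreviate $\max_{\theta\in\Theta}u(\theta)$ to $\max u$. We also write $\mathrm{pos}(a)=\max\{a,0\}$ and $\mathrm{neg}(a)=\mathrm{pos}(-a)$.

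### 2.2. Toy Problem

The running example of Bianchini et al. is a mass $m$ that falls with acceleration $a$ onto inelastic ground of unknown height $\theta$. The input $x=(q,v)$ is its height and velocity, and the output $y$ is its velocity after a time step $\tau$. With $\phi=q+y\tau-\theta$, the explicit and implicit models are
$$f^\theta(x)=\max\Big\{v-a\tau,\ \frac{\theta-q}{\tau}\Big\},\qquad g^\theta(x,\lambda)=v-a\tau+\frac\lambda m,$$
$$h^\theta(x,y,\lambda)=\tfrac12\mathrm{neg}(\phi)^2+\tfrac12\mathrm{neg}(\lambda)^2+\mathrm{pos}(\phi)\,\mathrm{pos}(\lambda).$$

## 3. Generalization Bounds

The following is Theorem 1 of Bianchini et al., with $2\sqrt{2\pi}$ in place of $44$.

**Theorem 1.** *Assume (1) and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$\Delta^{\mathcal S}_{\rm gen}(\theta)\le 2\sqrt{2\pi}\,LB_\theta\sqrt{\frac kn}+B\sqrt{\frac{\log(1/\delta)}{2n}}. \tag{2}$$

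### 3.1. Proof of the Bound

We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967), whose short proof is recalled in Appendix A. If each $Y_i\in[0,B]$ is a measurable function of $z_1,\dots,z_i$, then with probability at least $1-\delta$,
$$\sum_{i=1}^n\big(\mathbb E[Y_i\mid z_1,\dots,z_{i-1}]-Y_i\big)\le B\sqrt{\frac{n\log(1/\delta)}2}. \tag{3}$$

Set $\sigma=2\sqrt{2\pi}\,L$ and $\gamma(\theta)=\sigma\langle\xi,\theta\rangle$, where $\xi$ is a standard Gaussian vector in $\mathbb R^k$. Since $\gamma$ is centered and the positive part of a standard normal variable has mean $1/\sqrt{2\pi}$,
$$\mathbb E\max\{\gamma(\theta),\gamma(\theta')\}=\mathbb E\,\mathrm{pos}\big(\gamma(\theta)-\gamma(\theta')\big)=2L\|\theta-\theta'\|. \tag{4}$$

**Lemma 2.** *Let $\Theta$ be finite, let $\hat\theta$ maximize $u:\Theta\to\mathbb R$, and let $e:\Theta\to\mathbb R$ be $2L$-Lipschitz. Then*
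$$\max(u+e)\le\mathbb E\max(u+\gamma)+e(\hat\theta).$$

**Proof.** For every $\theta$, the Lipschitz condition, (4), and $u(\theta)\le u(\hat\theta)$ give, in that order,
$$u(\theta)+e(\theta)-e(\hat\theta)\ \le\ u(\theta)+2L\|\theta-\hat\theta\|\ =\ u(\theta)+\mathbb E\max\{\gamma(\theta),\gamma(\hat\theta)\}\ \le\ \mathbb E\max(u+\gamma).\qquad\blacksquare$$

**Proof of Theorem 1.** Suppose first that $\Theta$ is finite. The functions $e_i(\theta)=l^\theta(\mathcal D)-l^\theta(z_i)$ are $2L$-Lipschitz and sum to $n\Delta^{\mathcal S}_{\rm gen}$. Let $\gamma_i=\sigma\langle\xi_i,\cdot\rangle$, $1\le i\le n$, be copies of $\gamma$ independent of each other and of the data. Write $\mathbb E_\xi$ for the average over them with the data fixed. Define
$$u_i=e_1+\dots+e_{i-1}+\gamma_{i+1}+\dots+\gamma_n,$$
and let $\hat\theta_i$ maximize $u_i$, breaking ties by a fixed ordering of $\Theta$.

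Since $u_i$ does not involve $\gamma_i$, we may apply Lemma 2 with the other Gaussians fixed and then average over them:
$$\mathbb E_\xi\max(u_i+e_i)\le\mathbb E_\xi\max(u_i+\gamma_i)+\mathbb E_\xi\, e_i(\hat\theta_i).$$
These inequalities telescope, because $u_i+e_i=u_{i+1}+\gamma_{i+1}$ for $i<n$. Hence, for every sample,
$$n\max\Delta^{\mathcal S}_{\rm gen}\le\mathbb E_\xi\max(\gamma_1+\dots+\gamma_n)+\sum_{i=1}^n\mathbb E_\xi\, e_i(\hat\theta_i). \tag{5}$$

By Cauchy–Schwarz, the first term on the right is at most $\sigma B_\theta\,\mathbb E\|\xi_1+\dots+\xi_n\|\le\sigma B_\theta\sqrt{nk}$. For the second, put $Y_i=\mathbb E_\xi\, l^{\hat\theta_i}(z_i)\in[0,B]$. The point $\hat\theta_i$ depends only on $z_1,\dots,z_{i-1}$ and the Gaussians, so
$$\mathbb E[Y_i\mid z_1,\dots,z_{i-1}]=\mathbb E_\xi\, l^{\hat\theta_i}(\mathcal D).$$
The sum in (5) is therefore the left side of (3). Dividing by $n$ proves (2).

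For general $\Theta$, choose increasing finite subsets whose union is dense in $\Theta$. The events that (2) holds on these subsets decrease, and each has probability at least $1-\delta$. So does their intersection, on which (2) holds throughout $\Theta$ by continuity of $\Delta^{\mathcal S}_{\rm gen}$. $\blacksquare$

Table 1 compares this proof with the routes described in Section 1. All four rest on (3), the first two through the bounded differences inequality.

**Table 1: Routes to Theorem 1**

| Route | Steps in addition to (3) | Constant |
|---|---|---|
| Chaining (Bianchini et al.) | Bounded differences; ghost sample and random signs; Dudley's theorem; covering numbers; entropy integral | $44$ |
| Contraction (Maurer) | Bounded differences; ghost sample and random signs; one-sign comparison lemma; telescoping | $\sqrt{2\pi}$ |
| Regret (Hazan; Lugosi and Neu) | Comparison with a leader that sees the next cost; Gaussian estimate of that leader's advantage; tuning of the noise | $8$ |
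| This paper | Lemma 2; telescoping | $2\sqrt{2\pi}$ |

The saving comes from anchoring Lemma 2 at a maximizer of $u$ alone. Maurer's lemma holds on average over a random sign, so signs must be introduced beforehand and concentration of the supremum proved separately. Lemma 2 holds for each individual $e$, and its remainder $e(\hat\theta)$ supplies the martingale increment. Compared with contraction, this costs a factor of two in the first term of (2). Compared with the regret route, we never estimate the gap between successive leaders, and (4) fixes the noise level.

The proof also covers dependent data, such as samples from a single trajectory. If $z_i$ has conditional law $\mathcal D_i$ given $z_1,\dots,z_{i-1}$, use $\mathcal D_i$ in place of $\mathcal D$ at step $i$. The same lines then prove (2) for $\frac1n\sum_i l^\theta(\mathcal D_i)-l^\theta(\mathcal S)$.

### 3.2. Generalization Bounds for Toy Problem

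Take $\Lambda=[-\lambda_{\max},\lambda_{\max}]$. Suppose that, over all data and parameters, the losses are bounded, $|y-f^\theta(x)|\le r$, and $|\phi|\le\phi_{\max}$. Appendix B shows that Theorem 1 applies with
$$L_{\rm pred}=\frac{2r}{\tau},\qquad L_{\rm vimp}=\frac{\max\{\phi_{\max},\lambda_{\max}\}}{\epsilon}. \tag{6}$$
This recovers the contrast found by Bianchini et al.: only the prediction constant carries a factor $1/\tau$.

## 4. Graph Distance

Bianchini et al. also relate the violation loss to distance from the graph of the model,
$$G_\theta=\{(x,y):\ y=g^\theta(x,\lambda)\text{ and }h^\theta(x,y,\lambda)=0\text{ for some }\lambda\in\Lambda\}.$$
As in their work, $G_\theta$ is assumed nonempty and the minimum defining $l^\theta_{\rm vimp}$ is attained. A function $l$ has *$\mu$-quadratic growth*, for $\mu>0$, if $\operatorname{dist}(z,\arg\min l)^2\le\frac2\mu\,(l(z)-\min l)$ for all $z$.

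**Corollary 3.** *Suppose the losses $l^\theta_{\rm vimp}$ satisfy (1) and have $\mu$-quadratic growth. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*
$$\mathbb E_{z\sim\mathcal D}\operatorname{dist}(z,G_\theta)^2\le\frac2\mu\left(l^\theta_{\rm vimp}(\mathcal S)+2\sqrt{2\pi}\,LB_\theta\sqrt{\frac kn}+B\sqrt{\frac{\log(1/\delta)}{2n}}\right).$$

**Proof.** Both terms of the violation loss are nonnegative, so its minimum is zero and its set of minimizers is $G_\theta$. Quadratic growth then reads $\operatorname{dist}(z,G_\theta)^2\le\frac2\mu\, l^\theta_{\rm vimp}(z)$. This is Theorem 5 of Bianchini et al., by their argument. Take expectations and apply Theorem 1. $\blacksquare$

## 5. Conclusion

We proved the generalization bound of Bianchini et al. under its original assumptions by exchanging each centered loss for a Gaussian linear function. The Gaussians add up to the complexity term, and the remainders form a scalar martingale that gives the confidence term. The best constant in the complexity term is not determined by this argument.

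## References

N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019. arXiv:1810.07362.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

B. Bianchini, M. Halm, N. Matni, and M. Posa. Generalization bounded implicit learning of nearly discontinuous functions. *L4DC*, 2022. arXiv:2112.06881.

E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207, version available in January 2027.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

G. Lugosi and G. Neu. Online-to-PAC conversions: Generalization bounds via regret analysis. arXiv:2305.19674, 2023.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.

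R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4:839–860, 2003.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

A. Rakhlin and K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*, 2017. arXiv:1510.03925.

A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020. arXiv:1903.08110.

## Appendix A. Azuma–Hoeffding Inequality Derivation

We recall the classical proof of (3), assuming $B>0$ since the other case is trivial. For a random variable $Y\in[0,B]$, let $\psi(s)=\log\mathbb E\exp(s(\mathbb EY-Y))$. Then $\psi(0)=\psi'(0)=0$. Also $\psi''(s)$ is the variance of $Y$ under an exponentially tilted law, so it is at most $B^2/4$. Thus $\psi(s)\le s^2B^2/8$.

Let $M$ be the left side of (3). Applying this estimate conditionally for $i=n,\dots,1$ gives $\mathbb E\exp(sM)\le\exp(ns^2B^2/8)$. For $\rho>0$, Markov's inequality with $s=4\rho/(nB^2)$ yields
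$$\mathbb P(M>\rho)\le\exp\!\big(-2\rho^2/(nB^2)\big).$$
Taking $\rho=B\sqrt{n\log(1/\delta)/2}$ proves (3).

## Appendix B. Toy Problem Lipschitz Constant Derivations

The model $f^\theta(x)$ is $(1/\tau)$-Lipschitz in $\theta$, and squaring is $2r$-Lipschitz on $[-r,r]$. This gives $L_{\rm pred}$ in (6).

In the violation loss, $\theta$ enters only through $\phi$, with slope $-1$. For fixed $\lambda$, the penalty $h^\theta$ is continuous in $\phi$, with derivative $\phi$ when $\phi<0$ and $\mathrm{pos}(\lambda)$ when $\phi>0$. The objective is therefore $L_{\rm vimp}$-Lipschitz in $\theta$ for every $\lambda\in\Lambda$, and so is its minimum over $\lambda$.
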